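# One Price for Coupled Devices in a Real-Time Balancing Market: From Convex to Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the fast solvability of an aggregator's bilevel problem in a Real-Time Balancing Market (RTBM) extends to a prosumer with many interacting devices, all paid the same price. The prosumer's quadratic discomfort is assumed to lie between a separable one and $\kappa$ times it. For $\kappa=1$, the problem is solvable in polynomial time. We first show that it is NP-hard for every fixed $\kappa>1$. Moreover, under the Strong Exponential Time Hypothesis (SETH), an $\varepsilon$-optimal price cannot be found in time $\varepsilon^{-e}$ times a polynomial in the input length if $e$ is less than
$$e(\kappa)=\frac{1}{1+\frac4\pi\arctan\kappa^{-1/2}} .$$
Next, we show that a bisection method attains every exponent above $e(\kappa)$, provided that the ratio of the imbalance to the smallest device capacity is polynomially bounded. Our hard instances have this property. Under these two assumptions, the best exponent therefore jumps from $0$ to more than $1/2$ at arbitrarily weak coupling, and it tends to $1$ as $\kappa$ grows.

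## 1. Introduction

An aggregator in an RTBM can settle an imbalance in two ways. It can buy flexibility from the Transmission System Operator (TSO), or it can pay its prosumers to adjust their devices. The prosumers respond by optimizing their own profit, so the choice of prices is a bilevel optimization problem. This problem must be solved again every few minutes.

Shomalzadeh, Scherpen and Camlibel [1] proved that the problem with personalized prices has a convex equivalent when each prosumer has one active device. Their model begins with two devices per prosumer, which share a price and a quadratic discomfort function. A condition on the parameters then keeps one of the two inactive. They suggest that most of their results extend to richer models, and in [2] they give an extension to several time-steps, each with its own price. This leaves the question of what happens when many coupled devices share one price.

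Some problems with a single leader variable are known to be hard. Sugishita and Carvalho [3] proved NP-completeness for bilevel linear programs with one upper-level variable, and for a pricing problem whose follower solves a general linear program. The closest work to ours is by Klimm, Lippke and Warode [4]. They proved that choosing one reward share is NP-hard when an agent has a separable quadratic cost over a polymatroid. They also showed, adapting [5], that $O(1/\varepsilon)$ best responses give a $(1-\varepsilon)$-approximation, and that every fixed grid needs $\Omega(1/\varepsilon)$ points. Exponential query lower bounds for exactly optimal contracts appear in [6], and exponentially long solution paths of quadratic programs in [7, 8].

The reductions in [3, 4] use constraints that link the follower's variables, whereas the prosumer of [1] has only box constraints. Furthermore, lower bounds for grids or queries do not apply to an aggregator that knows all parameters and may use any algorithm. To the best of our knowledge, the optimal dependence of the computation time on $\varepsilon$ has not been determined for such a pricing problem.

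*Contributions:* We consider one prosumer with box constraints, one price, and a discomfort function within a factor $\kappa$ of a separable one. We prove that the aggregator's problem is NP-hard for every fixed $\kappa>1$. Hence, unless P = NP, no convex quadratic equivalent can be constructed in polynomial time, however weak the coupling is. Under SETH, the same reduction excludes every accuracy exponent below $e(\kappa)$, for all algorithms. Afterwards, we attain every exponent above $e(\kappa)$, with a further factor that is polynomial in the input length and in the ratio of the imbalance to the smallest capacity.

Several ingredients have precedents. Equal-revenue instances are used in [6], and reward curves that deviate from a line at designated points in [4]. Simulating a circuit and its backpropagation inside a quadratic program, there a nonconvex one, is an idea of [9]. Iterated folds, and their use for approximating polynomials, come from [10, 11]. The correspondence between complementarity problems and absolute value equations is standard [12]. Our upper bound uses a sharp form of the truncation inequality of Bourdaud and Meyer [13], which we derive by the ground state method for Hardy inequalities [14, 15]. The number $\frac4\pi\arctan\kappa^{-1/2}$ is also the optimal Hölder exponent for isotropic elliptic equations in the plane [16].

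Section 2 states the model. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 closes with limitations. All lemmas are proved in Appendix A.

## 2. Problem formulation

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|y\|_Q^2=y^\top Qy$. The operations $|u|$ and $u_\pm=\max(\pm u,0)$ act entrywise.

### 2.1. The prosumer and the aggregator

A prosumer owns $d$ devices with capacities $m_j>0$, unit costs $b_j$ and a positive definite discomfort matrix $Q$. Given a price $x$, it provides the flexibility
$$y(x)=\operatorname*{argmax}_{0\le y\le m}\ \Big(x\mathbf 1^\top y-\tfrac12y^\top Qy-b^\top y\Big),\qquad s(x)=\mathbf 1^\top y(x).\tag{1}$$
The map $y$ is continuous and piecewise affine with finitely many pieces, and the supply $s$ is nondecreasing. For rational data, $y(x)$ can be computed exactly in polynomial time [17].

The aggregator has an imbalance $f>0$, faces the TSO price $p>0$, and obeys price bounds $0\le\underline\rho\le\bar\rho\le p$. Its problem is
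$$\min_x\ \phi(x)=xs(x)+p\big(f-s(x)\big)\quad\text{subject to}\quad \underline\rho\le x\le\bar\rho,\quad s(x)\le f.\tag{2}$$
We assume that the data are rational and that (2) is feasible.

This is the bilevel problem of [1] for one prosumer with $d$ devices and a positive definite discomfort. With one prosumer, personalized and uniform pricing coincide, so a lower bound for (2) applies to both schemes.

### 2.2. Coupling and accuracy

An instance is *$\kappa$-coupled* if it comes with numbers $a_j>0$ such that
$$\operatorname{diag}(a)\preceq Q\preceq\kappa\operatorname{diag}(a).$$
For $\kappa=1$, problem (2) is the uniform pricing problem of [1]. In that case $s$ has at most $2d$ breakpoints, and (2) is solved exactly by examining each piece. From now on, $\kappa>1$ is fixed, and we put
$$\sigma_\kappa=\frac4\pi\arctan\frac1{\sqrt\kappa},\qquad e(\kappa)=\frac1{1+\sigma_\kappa},\qquad \delta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tan\frac{\pi(1-\sigma_\kappa)}4.\tag{3}$$
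For instance, $e(2)\approx0.56$, $e(10)\approx0.72$ and $e(100)\approx0.89$.

A feasible price is *$\varepsilon$-optimal*, for $0<\varepsilon<1$, if $\phi(x)\le\phi^*+\varepsilon pf$. Here $pf$ is the cost of buying everything from the TSO. Both the cost $\phi$ and the *saving* $pf-\phi(x)=(p-x)s(x)$ lie in $[0,pf]$. Therefore, our lower bounds also hold for a relative error $\varepsilon$ in either quantity.

SETH [18] states that for every $c<1$ there is a clause width for which satisfiability of CNF formulas in $k$ variables cannot be decided in time $O(2^{ck})$.

## 3. On the hardness of the bilevel market problem with coupled devices

If $s(x)$ is proportional to $1/(p-x)$, all prices give the same saving. We construct a prosumer whose supply follows this curve very closely, except for one small pulse for each satisfying assignment of a formula. The height of the pulses determines the exponent.

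Throughout this section, $\sigma\in(\sigma_\kappa,1)$ is a fixed rational number.

### 3.1. Folding the price axis

A *network* $(W,g,c)$ is a rational system
$$u=W|u|+gt+c,\qquad\|W\|<1,$$
with a scalar input $t$. By contraction, it has a unique solution $u(t)$, whose entries we call *gates*. If $W$ is symmetric, we call $g^\top|u(t)|$ the *output* of the network. We will see that symmetric networks with $\|W\|<\delta$ give $\kappa$-coupled prosumers.

To read $k$ bits from one price, we need a triangle wave with about $2^k$ teeth.

**Example 1.** The gate $u=t-1$ gives the fold $1-|u|=\operatorname{dist}(t,2\mathbb Z)$ on $[0,2]$. Chaining $k$ such gates with weights of size $\delta$ gives about $2^k$ teeth of slope $\delta^k$. For weak coupling, this loss is far too large for our purpose.

The next lemma reduces the loss to $2^{-\sigma k/2}$, which is milder than $2^{-k/2}$ for every $\kappa>1$.

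**Lemma 2.** *There are rationals $\alpha,c_0>0$ and $\lambda\ge1$, a power of two $M\ge2$, a network $(W,g,c)$ and a rational vector $o$ such that the following statements hold.*

*I) $\|W\|\le\delta-4\alpha$, $\ \|g\|\,\|o\|\le\alpha\lambda$ and $\lambda\le M^{\sigma/2}$.*

*II) For $t\in[0,M]$, we have $o^\top|u(t)|=\operatorname{dist}(t,2\mathbb Z)$, and every gate satisfies $|u_i(t)|\ge c_0\operatorname{dist}(t,\mathbb Z)$.*

*Proof.* See Appendix A. ∎

These objects depend only on $\kappa$ and $\sigma$, and we treat them as constants.

### 3.2. From formulas to supply curves

Let $k$ be a large integer. A function on $[0,1]$ is *realizable* if it is the output of a symmetric network $(E,g,c)$ that can be computed in time $\operatorname{poly}(k)$ and satisfies
$$\|E\|\le\delta-\alpha,\qquad\|g\|,\|c\|\le\operatorname{poly}(k).$$

Direct sums of networks add their outputs. Replacing $(E,g,c)$ by $(-E,-g,-c)$ negates the output. Multiplying $(g,c)$ by $\theta>0$ multiplies the output by $\theta^2$. Moreover, a positive rational $n_1/n_2$ is a sum of $O(1+\log n_1n_2)$ rational squares, by the binary expansion of $n_1n_2$. Hence realizability is preserved by rational linear combinations with polynomially many terms, whose coefficients have polynomial magnitude and encoding length.

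Let $\Lambda(z)=(1-|z|)_+$, and let $\beta$ be the quadratic B-spline with knots $0,1,2,3$. Its derivative $\beta'(z)=\Lambda(z-1)-\Lambda(z-2)$ is our pulse. For a formula $\chi$, we denote by $\chi(j)\in\{0,1\}$ its value on the binary digits of $j$.

**Lemma 3.** *Let $1\le\ell\le2k$, $h=2^{-\ell}$ and $n_0\in\{0,\dots,7\}$. Let $\chi$ be a CNF formula in $\ell$ variables of length $\operatorname{poly}(k)$, and let $\Delta$ be a rational of encoding length $\operatorname{poly}(k)$ with $|\Delta|\le h^{1+\sigma}$. Then the function*
$$t\mapsto\Delta\sum_{j=0}^{2^\ell-1}\chi(j)\,\beta'(t/h+n_0-8j)$$
*is realizable.*

*Proof.* See Appendix A. ∎

The representation in Lemma 3 is exact. This allows us to add pulses of many different widths and obtain smooth curves.

**Lemma 4.** *For every fixed integer $i\ge2$ and all large $k$, there is a realizable function $H_i$ with $|H_i(t)-t^i|\le2^{-3k}$ on $[0,1]$.*

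*Proof.* See Appendix A. ∎

It remains to turn a network into a prosumer whose devices all receive the same price.

**Lemma 5.** *There is a constant $C$ with the following property. Let $(E,g,c)$ be a symmetric network with $n$ gates, $\|E\|\le\delta-\alpha$ and output $2H$ on $[0,1]$. Let $B\ge\max(n,\|g\|,\|c\|)$, let $A\ge CB^2$ be an integer, and let $0<\eta\le1/(CB^2)$ be rational. Then there is a $\kappa$-coupled prosumer with $d=n+A$ devices, equal $a_j$ and $m=\mathbf 1$, such that*
$$s(x)=Ax+\eta H(t)\qquad\text{for }x=\tfrac12+\eta t,\quad t\in[0,1].$$
*It can be computed in time polynomial in $A$ and the encoding length of the data.*

*Proof.* See Appendix A. ∎

### 3.3. The lower bound

We can now prove the main result.

**Theorem 6.** *Fix $\kappa>1$ and consider $\kappa$-coupled instances of (2).*

*I) Computing an optimal price is NP-hard.*

*II) Suppose that SETH holds and $e<e(\kappa)$. Then no algorithm computes an $\varepsilon$-optimal price in time $\varepsilon^{-e}$ times a polynomial in the encoding length.*

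*Both statements hold even if all $a_j$ are equal, $m=\mathbf 1$, $p=1$ and $f=d$.*

*Proof.* Let $0\le e<e(\kappa)$. Choose a rational $\sigma\in(\sigma_\kappa,1)$ and an integer $D\ge2$ such that
$$e\,(1+\sigma+4/D)<1.\tag{4}$$
Let $\chi$ be a CNF formula of fixed clause width in $k$ variables. After removing repeated clauses, its length is $\operatorname{poly}(k)$. By adding unused variables, we may assume that $k$ is large.

Apply Lemma 3 with $\ell=k+3$, $n_0=0$ and $\Delta=2^{-\lceil(1+\sigma)\ell\rceil}$, letting $\chi$ read the lowest $k$ digits. Call the resulting function $H_\chi$. If $\chi$ is unsatisfiable, then $H_\chi=0$. If $j<2^k$ satisfies $\chi$, then $H_\chi$ takes the value $\Delta$ at $t=(8j+1)2^{-\ell}\in[0,1]$.

Take networks for $2H_\chi,2H_2,\dots,2H_D$. Let $B=\operatorname{poly}(k)$ bound the number of gates and the norms $\|g\|,\|c\|$ of their direct sum. Let $A$ be the least power of $4$ with $A\ge CB^2$, and put $2\eta=4^{-\lceil2k/D\rceil}$. For large $k$, we have $4\eta A\le1$.

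For $i\ge2$, the number $A(2\eta)^{i-1}$ is the square of a rational that is at most $1$. Scaling the networks by these rationals preserves the bound $B$ and gives the output $2H$, where
$$H=H_\chi+\sum_{i=2}^DA(2\eta)^{i-1}H_i .$$
We take the prosumer of Lemma 5 and set $p=1$, $f=d$, $\underline\rho=\frac12$ and $\bar\rho=\frac12+\eta$. The constraint $s\le f$ holds automatically, and the whole construction takes polynomial time.

For $x=\frac12+\eta t$, the geometric series gives
$$\frac A{4(1-x)}=Ax+\eta\sum_{i\ge2}A(2\eta)^{i-1}t^i .$$
The coefficients $A(2\eta)^{i-1}$ sum to at most $1$. Those with $i>D$ sum to at most $2A\,2^{-4k}\le2^{-3k}$. Consequently, the saving is
$$(1-x)s(x)=\frac A4+(1-x)\,\eta\,\big(H_\chi(t)+R(t)\big),\qquad|R(t)|\le2^{1-3k}.$$

Note that $\Delta\ge2^{-2k-6}$ and $\frac14\le1-x\le\frac12$. For large $k$, two cases follow.

- If $\chi$ is unsatisfiable, every feasible price saves less than $A/4+\eta\Delta/10$.
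- If $\chi$ is satisfiable, some feasible price saves at least $A/4+\eta\Delta/5$.

Put $\varepsilon=\eta\Delta/(10d)$. Evaluating the saving at any $\varepsilon$-optimal price then decides satisfiability. In particular, item I follows.

Finally, $1/\varepsilon\le2^{(1+\sigma+4/D)k}\operatorname{poly}(k)$. By (4), an algorithm as in item II would decide satisfiability in time $O(2^{ck})$, with $c<1$ independent of the clause width. This contradicts SETH. ∎

## 4. Adaptive bisection vs. a uniform price grid

The feasible prices form an interval $[\underline\rho,\bar x]$, and $\bar x$ can be computed in polynomial time. Indeed, $\bar x=\bar\rho$ if $s(\bar\rho)\le f$. Otherwise, minimize the prosumer's cost over the box subject to $\mathbf 1^\top y=f$. The KKT conditions of (1) at this minimizer are linear in $x$, and $\bar x$ is their largest solution.

The simplest method tries a grid of spacing $\varepsilon p$ that includes $\bar x$. Rounding an optimal price up to the grid does not decrease $s$, so it loses at most $\varepsilon pf$. Thus $O(1/\varepsilon)$ responses suffice for every $Q$. Since $e(\kappa)\to1$, Theorem 6 shows that, under SETH, the exponent $1$ cannot be improved for unrestricted $Q$. We now show that an adaptive method does better for fixed $\kappa$.

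For an interval $I=[x_0,x_1]$ of length $h>0$, define
$$J(I)=s(x_1)-s(x_0)-\frac1h\|y(x_1)-y(x_0)\|_Q^2 .$$
This number requires only the two endpoint responses. Nevertheless, it controls the supply on the whole interval.

**Lemma 7.** *The following statements hold.*

*I) $s'=\|y'\|_Q^2\le\sum_j1/a_j$ almost everywhere, and*
$$J(I)=\frac1{2h}\iint_{I\times I}\|y'(x)-y'(\tilde x)\|_Q^2\,dx\,d\tilde x .$$

*II) If $\bar s$ is the affine function that agrees with $s$ at $x_0$ and $x_1$, then $|s-\bar s|\le2J(I)$ on $I$.*

*Proof.* See Appendix A. ∎

Next, we bound the number of intervals on which $J$ is large. For $0<\sigma<1$ and a compactly supported scalar or vector step function $w$, put
$$[w]^2=\iint_{\mathbb R^2}\frac{\|w(x)-w(\tilde x)\|^2}{|x-\tilde x|^{1+\sigma}}\,dx\,d\tilde x<\infty .$$

**Lemma 8.** *Let $0<\sigma<1$. Let $v:\mathbb R\to\mathbb R$ be continuous and piecewise affine with finitely many pieces, and suppose that $v'$ has compact support. Then*
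$$\big[\,|v|'\,\big]\le\cot\frac{\pi(1-\sigma)}4\;[v'] .$$

*Proof.* See Appendix A. ∎

By (3), this constant is less than $1/\delta$ exactly when $\sigma<\sigma_\kappa$. In what follows, $N$ denotes the encoding length of the instance plus $\max_jf/m_j$.

**Lemma 9.** *Let $0<\sigma<\sigma_\kappa$. For a $\kappa$-coupled instance, $[\underline\rho,\bar x]$ can be divided into $O(N^2)$ intervals, called windows, with the following property. In a window of length $L$, any non-overlapping subintervals of a common length $h$ satisfy*
$$\sum_IJ(I)=O\big(d\,f\,(h/L)^\sigma\big).$$
*The constants depend only on $\kappa$ and $\sigma$.*

*Proof.* See Appendix A. ∎

**Theorem 10.** *Fix $\kappa>1$ and $e>e(\kappa)$. An $\varepsilon$-optimal price for a $\kappa$-coupled instance of (2) can be computed in time $\varepsilon^{-e}\operatorname{poly}(N)$, where $N$ is the encoding length plus $\max_jf/m_j$.*

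*Proof.* We may assume that $\underline\rho<\bar x$. Starting from $[\underline\rho,\bar x]$, bisect every interval with $J(I)>\varepsilon f/4$. Let $\bar s$ interpolate $s$ linearly on the final intervals. By Lemma 7, $|s-\bar s|\le\varepsilon f/2$. Since $0\le p-x\le p$, a maximizer of the piecewise quadratic function $(p-x)\bar s(x)$ is $\varepsilon$-optimal.

As $J(I)\le h\sum_j1/a_j$, the bisection has depth $O(N+\log(1/\varepsilon))$. Choose $\sigma\in(0,\sigma_\kappa)$ with $1/(1+\sigma)<e$, and consider the bisected intervals of one length $h$. Only $O(N^2)$ of them contain an endpoint of a window in their interior. By Lemma 9, the number of them inside a window of length $L$ is at most
$$\min\Big\{\frac Lh,\ O\Big(\frac d\varepsilon\Big(\frac hL\Big)^{\sigma}\Big)\Big\}=O\big((d/\varepsilon)^{1/(1+\sigma)}\big).$$
Each response takes time $\operatorname{poly}(N,\log(1/\varepsilon))$. The powers of $\log(1/\varepsilon)$ are absorbed because $1/(1+\sigma)<e$. ∎

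**Remark 11.** The instances of Theorem 6 have $f/m_j=d$. Hence, under SETH, $e(\kappa)$ is exactly the infimum of the exponents $e$ for which the time $\varepsilon^{-e}\operatorname{poly}(N)$ can be achieved.

## 5. Conclusions

We have identified a limit to the fast solvability of the balancing problem in [1]. When many devices share a price, arbitrarily weak coupling makes the problem NP-hard. Under SETH, and for polynomially bounded ratios $f/m_j$, the optimal accuracy exponent of the one-price problem is $1/(1+\frac4\pi\arctan\kappa^{-1/2})$.

These are worst-case statements. The hard instances have a growing number of devices and an exponentially small $\varepsilon$, so they do not address prosumers with only two devices. We have also not determined whether the dependence on $f/m_j$ can be removed from Theorem 10.

## Appendix A. Proofs of lemmas

### Proof of Lemma 2

Choose a rational $\gamma$ with $\frac{1-\sigma}2<\gamma<\frac{1-\sigma_\kappa}2$. By (3), there is a rational $\alpha>0$ with $\tan\frac{\pi\gamma}2+8\alpha\le\delta$. Let $M$ be large, with $M/2$ a power of $4$. The implied constants below do not depend on $M$.

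**Step 1: an infinite system.** Write $(1-z)^\gamma=\sum_n\omega_nz^n$, with $\omega_n=0$ for $n<0$. Then $\omega_0=1$, the $\omega_n$ with $n\ge1$ are negative rationals, and
$$\Omega_n:=\sum_{i\le n}\omega_i=\sum_{i>n}|\omega_i|=\prod_{i=1}^n\Big(1-\frac\gamma i\Big)=O\big((n+1)^{-\gamma}\big).$$
The function $q(t)=\sum_n\omega_n(t-n)_+$ vanishes for $t\le0$ and has slope $\Omega_n>0$ on $(n,n+1)$. For $j\in\mathbb Z$, put
$$v_j(t)=q(t-j)-q(j-t),\qquad\text{so that}\qquad|v_j(t)|=q(t-j)+q(j-t).$$

At $t=0$, the slope jumps of $(|v_j|)_j$, $(v_j)_j$ and $(\Lambda(t-j))_j$ are sequences in $j$. Their generating functions on $|z|=1$ are, respectively,
$$2\operatorname{Re}(1-z)^\gamma,\qquad-2\mathrm i\operatorname{Im}(1-z)^\gamma,\qquad-|1-z|^2 .$$
The jumps at other integers are translates of these sequences.

Since $|\arg(1-z)^\gamma|\le\pi\gamma/2$, the second and third functions divided by the first are bounded in modulus by $\tan\frac{\pi\gamma}2$ and $3$. Hence there are real convolution operators $\mathcal W$ and $\mathcal V$ on $\ell^2(\mathbb Z)$, with these norm bounds, that map each jump of $|v|$ to the corresponding jump of $v$ and of $(\Lambda(t-j))_j$.

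**Step 2: truncation.** Restrict $t$ to $[0,M]$, and keep only the entries $v_j$ with $-M\le j\le2M$. Let $\psi(t)$ be the vector of the $M/2$ functions $\Lambda(t-j)$ with odd $j\in(0,M)$. The *jump matrix* of a vector function has as its columns the slope jumps at $t=1,\dots,M-1$.

The jump matrix of $|v|$ has norm at most $4$. Its discarded rows involve only $\omega_n$ with $n>M$, so they form an operator of norm at most $2\Omega_M$. Let $W_0$ and $V_0$ be rational matrices within $M^{-\gamma}$, in norm, of the corresponding finite sections of $\mathcal W$ and $\mathcal V$.

Then $v-W_0|v|$ and $\psi-V_0|v|$ have jump matrices of norm $O(M^{-\gamma})$. Their slopes on $(0,1)$ have norm $O(M^{1/2-\gamma})$, because $\sum_{n\le2M}\Omega_n^2=O(M^{1-2\gamma})$.

Let $w(t)=(t-i)_{-M<i<M}$. Each of the two differences can be written as $R|w|$ plus a constant, with $R$ rational and $\|R\|=O(M^{-\gamma})$. To see this, use half of the jump matrix as the columns $i\ge1$ of $R$. The remainder is affine, with slope of norm $O(M^{1/2-\gamma})$. Divide this slope equally among the $M$ columns $i\le0$, for which $|w_i|=t-i$. We obtain
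$$v=W_0|v|+R_1|w|+c_1,\qquad\psi=V_0|v|+R_2|w|+c_2 .\tag{A.1}$$

**Step 3: the network.** Let $\mathsf H$ be a Hadamard matrix of order $M/2$ divided by $\sqrt{M/2}$. It is rational and orthogonal. At most one entry of $\psi(t)$ is nonzero, and the entries sum to $\operatorname{dist}(t,2\mathbb Z)$. Therefore, every entry of $|\mathsf H\psi|$ equals $\operatorname{dist}(t,2\mathbb Z)/\sqrt{M/2}$.

Choose a positive rational $\theta=O(M^{-\gamma})$ with $\|R_1\|,\|R_2\|\le\alpha\theta$, and take the gates
$$u=\big(\theta w,\ v,\ \tfrac\alpha4\mathsf H\psi\big).$$
By (A.1), they solve a network whose matrix consists of $W_0$ and three further blocks, each of norm at most $\alpha$. For large $M$, its norm is at most $\tan\frac{\pi\gamma}2+4\alpha\le\delta-4\alpha$.

The input enters only the first group of gates, so $\|g\|=O(M^{1/2-\gamma})$. Summing the absolute values in the last group gives $\operatorname{dist}(t,2\mathbb Z)$ with a vector $o$ of norm $4/\alpha$. Since $\frac12-\gamma<\frac\sigma2$, a suitable $\lambda$ exists for large $M$.

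Finally, $|w_i|$, $|v_j|$ and $\operatorname{dist}(t,2\mathbb Z)$ are all at least $\operatorname{dist}(t,\mathbb Z)$. This gives $c_0$ once $M$ is fixed. ∎

### Proof of Lemma 3

We first use an input $\tau\in[0,2^{\ell+1}]$ and call $[2j,2j+2]$ the $j$th *cell*. Put $T(\tau)=\operatorname{dist}(\tau,2\mathbb Z)$ and $G=2^{-\lceil\sigma\ell/2\rceil}$.

**Step 1: triangle waves.** Let $R\in[1,2^\ell]$ be a power of two, and let $\tau_0\in[0,2^{\ell+1}]$ be an integer. Let $L$ be the least integer with $RM^L\ge2^{\ell+2}$, and put $R_i=RM^{L-i}$. Using the network of Lemma 2, define $\xi_0=\tau+\tau_0\in[0,R_0]$ and, for $1\le i\le L$,
$$U_i=\lambda^{-i}R_i\,u(\xi_{i-1}/R_i),\qquad\xi_i=\lambda^io^\top|U_i| .$$
By induction, $\xi_i=\operatorname{dist}(\tau+\tau_0,2R_i\mathbb Z)$.

The vectors $U_i$ solve a network with diagonal blocks $W$ and subdiagonal blocks $\lambda^{-1}go^\top$. Its matrix has norm at most $\delta-3\alpha$. Since $\lambda^L=O(1/G)$, the wave $\xi_L$ is a linear function of $|U_L|$ with coefficient norm $O(1/G)$. Every gate has absolute value at least a constant times $G\operatorname{dist}(\tau,\mathbb Z)$.

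We take separate copies of this construction for $T$ and for the functions
$$B_\nu(\tau)=\operatorname{dist}(\tau+3\cdot2^\nu,\,2^{\nu+2}\mathbb Z)-2^\nu,\qquad0\le\nu<\ell .$$
In the interior of cell $j$, the function $B_\nu$ is positive if digit $\nu$ of $j$ is $1$, and negative otherwise. Also, $|B_\nu|=\operatorname{dist}(\tau,2^{\nu+1}\mathbb Z)\ge T$.

**Step 2: the formula.** Represent a positive literal by $(B_\nu)_+$ and a negative literal by $(B_\nu)_-$. For each clause $C$, let $Z_C$ be $1$ minus $16$ times the sum of its literals. Put
$$\zeta=T-\sum_C(Z_C)_+ .$$
A false clause has $Z_C=1$, which forces $\zeta\le0$. A true clause has $Z_C\le-1$ when $T\ge\frac18$. Hence, on cell $j$, we have $\zeta\in(\frac18,\frac78)$ if and only if $\chi(j)=1$ and $T\in(\frac18,\frac78)$. We call such $\tau$ *active*. At active points, $\zeta=T$.

Add multiples of the $B_\nu$ as gates, and then multiples of the $Z_C$. This is possible because $z_\pm=(|z|\pm z)/2$. In each of the two rounds, a scale factor $G/\operatorname{poly}(k)$ makes the new rows of the matrix have total norm at most $\alpha/2$.

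From now on, $(W,g,c)$ denotes the whole network and $u$ its solution. We have
$$\|W\|\le\delta-2\alpha,\qquad\zeta=o^\top|u|+o_0,\qquad\|o\|\le\operatorname{poly}(k)/G,$$
together with $\|g\|\le\operatorname{poly}(k)$ and $\|c\|,|o_0|\le2^\ell\operatorname{poly}(k)$. At active points, every gate has absolute value at least $G/\operatorname{poly}(k)$.

**Step 3: a symmetric network.** Let $z\in\{\frac38,\frac12\}$ and $\theta>0$. Put $(z_i)=(z-\frac14,z,z,z+\frac14)$ and $(\theta_i)=(\theta,-\theta,-\theta,\theta)$. Consider the following system in $u^1$, $u^2$ and $q\in\mathbb R^4$, where $X=\frac12(|u^1|+|u^2|)$ and $Y=\frac12(|u^1|-|u^2|)$:
$$\begin{aligned}u^1&=\phantom{-}(WX+g\tau+c)+W^\top Y+o\textstyle\sum_i\theta_i|q_i|,\\ u^2&=-(WX+g\tau+c)+W^\top Y+o\textstyle\sum_i\theta_i|q_i|,\\ q_i&=2\theta_i\,(o^\top X+o_0-z_i).\end{aligned}\tag{A.2}$$
In orthonormal sum and difference coordinates, the block acting on $(u^1,u^2)$ is $\left(\begin{smallmatrix}0&W^\top\\W&0\end{smallmatrix}\right)$. The two blocks involving $q$ are transposes of each other. Thus (A.2) is a symmetric network of norm at most $\|W\|+3\theta\|o\|$.

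We exhibit its solution. Let
$$\mu=\theta^2\Lambda(4(\zeta-z)),\qquad S=\operatorname{diag}(\operatorname{sign}u),\qquad w=\mu\,(I-W^\top S)^{-1}o .$$
Then $w=0$ unless $\tau$ is active, and $\|w\|\le\theta^2\|o\|/(1-\delta)$. We can therefore choose $\theta=G/\operatorname{poly}(k)$ so that $3\theta\|o\|\le\alpha$ and $|w|\le|u|$ entrywise for all $\tau$ in the range.

Take $u^1=u+w$, $u^2=-u+w$ and $q_i=2\theta_i(\zeta-z_i)$. Since $|w|\le|u|$, we get exactly $X=|u|$ and $Y=Sw$. Also, $\sum_i\theta_i|q_i|=\mu$. Hence (A.2) holds.

The output is $2g^\top Sw=2\mu\,o^\top(I-SW)^{-1}Sg$. At active points, $S$ is locally constant and $|u|'=(I-SW)^{-1}Sg$, so the output equals $2\mu\zeta'=2\mu T'$. Elsewhere it is zero. Consequently, the output is $2\theta^2\Pi_z(\tau)$, where
$$\Pi_z(\tau)=\sum_j\chi(j)\big[\Lambda(4\tau-8j-4z)-\Lambda(4\tau-8j-8+4z)\big].$$

**Step 4: rescaling.** The second terms cancel in the difference
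$$\Pi_{3/8}(\tau+\tfrac18)-\Pi_{1/2}(\tau)=\sum_j\chi(j)\,\beta'(4\tau-8j).$$
Substitute $\tau=(t/h+n_0)/4$. For $t\in[0,1]$, both $\tau$ and $\tau+\frac18$ lie in $[0,2^{\ell+1}]$.

Multiply all gates by $4h$. The matrices and input vectors are then as in (A.2), the constant vectors have polynomial norm, and the outputs are multiplied by $4h$. Thus the required sum is realizable with the factor $8h\theta^2\ge h^{1+\sigma}/\operatorname{poly}(k)$. Multiplying by $\Delta/(8h\theta^2)$ completes the proof. ∎

### Proof of Lemma 4

Let $P(t)=t^{i+1}/(i+1)$ and $P_h=P-\frac{h^2}8P''$. Put $S_0=0$ and, for $\ell\ge1$ and $h=2^{-\ell}$,
$$S_\ell(t)=\sum_{n\in\mathbb Z}P_h\big((n+\tfrac32)h\big)\,\beta(t/h-n).$$
The derivative $S_\ell'$ is continuous and affine between consecutive points of $h\mathbb Z$. At such a point $t$, it equals $\big(P_h(t+\frac h2)-P_h(t-\frac h2)\big)/h$. Hence $S_\ell'=t^i+O(h^2)$ on $[0,1]$, and $H_i=S_{2k}'$ has the required accuracy. It suffices to realize each difference $S_\ell'-S_{\ell-1}'$.

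The B-spline satisfies $4\beta(z)=\beta(2z)+3\beta(2z-1)+3\beta(2z-2)+\beta(2z-3)$. Put $\xi=(n+\frac32)h$. For $\ell\ge2$, the coefficient of $\beta(t/h-n)$ in $S_\ell-S_{\ell-1}$ is therefore
$$P_h(\xi)-\tfrac34P_{2h}(\xi\pm\tfrac h2)-\tfrac14P_{2h}(\xi\mp\tfrac{3h}2),$$
with signs determined by the parity of $n$.

In this polynomial in $h$, the terms of order $0$ and $1$ vanish. The term of order $2$ is $(-\frac18+\frac12-\frac38)h^2P''(\xi)=0$. So the coefficient is $h^3$ times a polynomial in $\xi$ of degree at most $i+1$ with bounded coefficients. The same is trivially true for $\ell=1$.

Every $n$ that contributes on $[0,1]$ has the form $8j-n_0$, with $0\le n_0\le7$ and $0\le j<2^\ell$. For fixed $n_0$, the parity of $n$ is fixed, and $\xi$ is an affine function of the digits of $j$ with bounded coefficients. Expanding gives $O(\ell^{i+1})$ monomials in these digits.

Each monomial is a conjunction of variables, and hence a CNF formula. Differentiation in $t$ turns the factor $h^3$ into $h^2\le h^{1+\sigma}$. The claim now follows from Lemma 3. ∎

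### Proof of Lemma 5

Put $Q_0=(I+E)^{-1}(I-E)$, $\tilde g=(I+E)^{-1}g$ and $l(x)=g(x-\frac12)+\eta c$. Let $y=\eta u(t)_+$ and $\mu=\eta u(t)_-$. The network equation becomes
$$\mu=Q_0y-(I+E)^{-1}l(x),\qquad0\le y\perp\mu\ge0 .$$
Thus $y$ minimizes $F(y,x)=\frac12y^\top Q_0y-y^\top(I+E)^{-1}l(x)$ over $y\ge0$. From $2y=\eta(I+E)|u|+l(x)$, we obtain
$$\tilde g^\top y=\eta H(t)+c_1x+c_2,$$
where $c_1=\frac12\tilde g^\top g=O(B^2)$ and $c_2$ is a rational number independent of $x$.

Add $A$ devices with flexibilities $z_1,\dots,z_A$. Put
$$v=\mathbf 1-\tilde g,\qquad\tilde z_i=z_i+\frac{v^\top y}A,\qquad a_0=\frac A{A-c_1},\qquad b_0=\frac{c_2}{A-c_1}.$$
Let the prosumer minimize, over $(y,z)$ in the unit box, the function
$$F(y,x)+\sum_{i=1}^A\Big(\frac{a_0}2\tilde z_i^2-(x-b_0)\tilde z_i\Big).$$
The coefficient of $x$ is $-\mathbf 1^\top y-\mathbf 1^\top z$, so this problem has the form (1).

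Since $\|v\|=O(B)$, its Hessian differs from $\operatorname{diag}(Q_0,I)$ by $O(B^2/A+B/\sqrt A)$ in norm. By (3) and $\|E\|\le\delta-\alpha$, the spectrum of $\operatorname{diag}(Q_0,I)$ lies in a fixed compact subinterval of $(\kappa^{-1/2},\kappa^{1/2})$. For large $C$, the prosumer is therefore $\kappa$-coupled with equal rational $a_j$.

Keep for a moment only the constraints $y\ge0$. The problem then separates in the variables $(y,\tilde z)$. Its minimizer consists of the vector $y$ above and $\tilde z_i=(x-b_0)/a_0$. The total supply is
$$s=\mathbf 1^\top\tilde z+\tilde g^\top y=Ax+\eta H(t).$$

Finally, $\|u\|\le2B/(1-\delta)$. For large $C$, the numbers $\eta$, $\mathbf 1^\top y$ and $\eta|H|$ are thus at most $\frac18$. It follows that $z_i=(s-\mathbf 1^\top y)/A\in[\frac14,\frac34]$. The minimizer lies in the unit box, so it is the prosumer's response. ∎

### Proof of Lemma 7

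Here and in the proof of Lemma 9, we replace $y_j$ by $\sqrt{a_j}\,y_j$ and rescale $Q$, $b$ and $m$ accordingly. This leaves $s$ and $J$ unchanged. Now the spectrum of $Q$ lies in $[1,\kappa]$, and $s=g^\top y$ with $g_j=a_j^{-1/2}$.

Put $r=xg-b-Qy$. By the KKT conditions, $r_j>0$ only if $y_j$ is at its upper bound, and $r_j<0$ only if $y_j=0$.

I: Almost everywhere, $y_j'r_j'=0$ for each $j$. Hence $s'=g^\top y'=\|y'\|_Q^2$. This also gives $s'\le\|g\|\sqrt{s'}$, that is, $s'\le\|g\|^2$. The formula for $J$ follows by expanding the square.

II: Let $x$ be an interior point of $I$, splitting it into $I_1$ and $I_2$. Let $(Y,R)$ and $(Y_1,R_1)$ be the increments of $(y,r)$ over $I$ and $I_1$. Since $Q$ is symmetric, we have
$$Y^\top R=hJ(I),\qquad R^\top Y_1-Y^\top R_1=h\big(s(x)-\bar s(x)\big).$$

Up to sign, the $j$th summand of $R^\top Y_1-Y^\top R_1$ is twice the area of the triangle whose vertices are the points $(y_j,r_j)$ at $x_0$, $x$ and $x_1$. This is at most the area of the triangle's bounding rectangle.

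By the KKT conditions, the three points are totally ordered in the componentwise order. So two of them are opposite corners of the rectangle, and each of the three pairs has a nonnegative product of increments. Summing over the three pairs and over $j$ gives
$$h\,|s(x)-\bar s(x)|\le hJ(I)+|I_1|J(I_1)+|I_2|J(I_2).$$
By item I, $J(I)=\min_w\int_I\|y'-w\|_Q^2$. Hence $J(I_1)+J(I_2)\le J(I)$, and the claim follows. ∎

### Proof of Lemma 8

We may assume that $v$ has a zero. Put $\nu=\frac{1+\sigma}2$, $K(z)=|z|^{-2\nu}$ and $S=\sin\frac{\pi\sigma}2$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $[\cdot]$, and let $\mathrm B$ be the beta function.

For a component $C$ of $\{v\ne0\}$, put $q_C=|v|\,1_C$. For $x\in C$, define
$$P(x)=\Big(\sum_{z\in\partial C}|x-z|^{-1}\Big)^{-1},$$
where the sum is over the finite endpoints. Note that $P(x)$ is at most the distance from $x$ to any zero of $v$. After an affine change of variable, either $C=(0,\infty)$ and $P=x$, or $C=(0,1)$ and $P=x(1-x)$.

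**Step 1: interaction of components.** For $x<\tilde x$, the value $K(\tilde x-x)$ is the integral of $K''(\tilde t-t)$ over $t<x$ and $\tilde t>\tilde x$. By Fubini's theorem, distinct components satisfy
$$\langle q_C',q_D'\rangle=-2\iint q_C'(x)q_D'(\tilde x)K(x-\tilde x)=2\iint q_C(x)q_D(\tilde x)K''(x-\tilde x)\ge0 .$$
In particular,
$$\sum_C[q_C']^2\le[v_+']^2+[v_-']^2 .\tag{A.3}$$

To bound $\langle v_+',v_-'\rangle$, we use
$$2|v(x)v(\tilde x)|\le v(x)^2\frac{P(\tilde x)^\nu}{P(x)^\nu}+v(\tilde x)^2\frac{P(x)^\nu}{P(\tilde x)^\nu}.$$
If $\tilde x$ lies beyond an endpoint $z$ of the component of $x$, then $P(\tilde x)\le|\tilde x-z|$. Also, $\int_0^\infty t^\nu K''(h+t)\,dt=\nu^2\mathrm B(\nu,\nu)h^{-\nu-1}$ for $h>0$. Therefore,
$$\langle v_+',v_-'\rangle\le\mathrm B(\nu,\nu)\sum_C\int_Cv^2V,\qquad V(x)=\nu^2P(x)^{-\nu}\sum_{z\in\partial C}|x-z|^{-\nu-1}.\tag{A.4}$$

**Step 2: a local Hardy inequality.** Expand $\int_CP^{-\sigma}(v'-\nu vP'/P)^2\ge0$ and integrate by parts. The boundary terms vanish, since $v$ is bounded, Lipschitz and zero on $\partial C$. We get
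$$\int_C(v')^2P^{-\sigma}\ge\int_Cv^2\,\nu P^{-2\nu-1}\big(\nu(P')^2-PP''\big).$$
On $(0,\infty)$, the weight on the right equals $V$. On $(0,1)$, it equals $\nu^2P^{-2\nu-1}\big(1-(4-2/\nu)P\big)$. There, Bernoulli's inequality gives
$$V=\nu^2P^{-2\nu-1}\big(x^{\nu+1}+(1-x)^{\nu+1}\big)\le\nu^2P^{-2\nu-1}(1-2\nu P).$$
Since $2\nu\ge4-2/\nu$, we conclude in both cases that
$$\int_Cv^2V\le\int_C(v')^2P^{-\sigma}.\tag{A.5}$$

**Step 3: a fractional Hardy inequality.** Let $Z=P^{\nu-1}1_C$. For $x\in C$, put
$$\mathcal LZ(x)=\int_{\mathbb R}\big(Z(x)-Z(\tilde x)\big)K(x-\tilde x)\,d\tilde x .$$
This is minus the Hadamard finite part of $\int_CZ(\tilde x)K(x-\tilde x)\,d\tilde x$. Since $1<2\nu<2$, the finite part is invariant under smooth changes of variable.

On $(0,\infty)$ at $x=1$, the part over $(0,1)$ equals $\mathrm B(\nu,1-2\nu)$. Inversion shows that the part over $(1,\infty)$ is the same. By scaling and the reflection formula,
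$$\mathcal LZ=-2\mathrm B(\nu,1-2\nu)\,P^{-\nu}=\frac{\mathrm B(\nu,\nu)}S\,P^{-\nu}.$$
The same identity holds on $(0,1)$. Indeed, the substitution $x=t/(1+t)$ turns $Z(\tilde x)K(x-\tilde x)\,d\tilde x$ into $(1+t)^{2\nu}\,\tilde t^{\,\nu-1}K(t-\tilde t)\,d\tilde t$, and $(1+t)^{2\nu}t^{-\nu}=P(x)^{-\nu}$.

Let $w=q_C'$, and set $w^2/Z=0$ outside $C$. Then
$$\big(w(x)-w(\tilde x)\big)^2\ge\big(Z(x)-Z(\tilde x)\big)\Big(\frac{w(x)^2}{Z(x)}-\frac{w(\tilde x)^2}{Z(\tilde x)}\Big).$$
We integrate this against $K$. The integrals converge absolutely, because $\int|Z(x)-Z(\tilde x)|K(x-\tilde x)\,d\tilde x=O(P(x)^{-\nu})$ and $w^2P^{-\sigma}$ is integrable. The result is
$$[q_C']^2\ge2\int_C\frac{w^2}Z\,\mathcal LZ=\frac{2\mathrm B(\nu,\nu)}S\int_C(v')^2P^{-\sigma}.\tag{A.6}$$

Together, (A.3)–(A.6) give $2\langle v_+',v_-'\rangle\le S\big([v_+']^2+[v_-']^2\big)$. Since $v=v_+-v_-$ and $|v|=v_++v_-$, it follows that
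$$[\,|v|'\,]^2\le\frac{1+S}{1-S}\,[v']^2=\cot^2\frac{\pi(1-\sigma)}4\;[v']^2 .\qquad∎$$

### Proof of Lemma 9

We use the coordinates from the proof of Lemma 7. On the feasible interval, $\int\|y'\|_Q^2=\int s'\le f$.

**Step 1: the windows.** Let $U_j$ be the smallest closed interval containing all feasible prices at which $y_j$ is strictly between its bounds. If there are no such prices, $y_j$ is constant and needs no cuts.

Take two such prices at distance $h$, and let $Y$ be the increment of $y$ between them. Since $r_j=0$ at both,
$$g_jh=(QY)_j\le\sqrt\kappa\,\|Y\|_Q\le\sqrt{\kappa fh}.$$
Thus $|U_j|\le\kappa f/g_j^2$. By the Cauchy–Schwarz inequality, the total variation of $y_j$ is at most $\sqrt{f|U_j|}$. In the original units, this bound is at most $\sqrt\kappa f$.

For each $j$, cut the feasible interval at the endpoints of $U_j$. Add $O(1+f/m_j)$ further cuts, with $m_j$ in the original units, so that $y_j$ never attains both of its bounds within one piece. This gives $O(N^2)$ windows.

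**Step 2: the estimate on a window.** Fix a window $X$ of length $L$. Discard the coordinates of $y$ that are constant on $X$, together with the corresponding entries of $g$ and $r$ and the corresponding rows and columns of $Q$. Each remaining $j$ has $X\subseteq U_j$. Hence $\|g\|^2L\le\kappa df$.

Reflect every remaining coordinate that attains its upper bound on $X$, replacing $y_j$ by $m_j-y_j$. This changes signs in $g$, $r$ and $Q$, but the spectrum of $Q$ stays in $[1,\kappa]$. Afterwards, $0\le y\perp-r\ge0$ on $X$.

Extend $y$ and $r$ continuously by constants outside $X$. Then $r'=F-Qy'$, where $F=g\,1_X$ satisfies
$$[F]^2=\frac{4\|g\|^2L^{1-\sigma}}{\sigma(1-\sigma)}=O(d\,f\,L^{-\sigma}).$$

Put $u=\sqrt\kappa\,y+r$, so that $|u|=\sqrt\kappa\,y-r$. Eliminating $y'$ gives
$$u'=E\,|u|'+(I+E)F,\qquad E=(\sqrt\kappa I-Q)(\sqrt\kappa I+Q)^{-1},\qquad\|E\|\le\delta .$$
Applying Lemma 8 to each coordinate, we find
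$$[u']\le\delta\cot\frac{\pi(1-\sigma)}4\,[u']+2[F].$$
The factor multiplying $[u']$ is less than $1$, because $\sigma<\sigma_\kappa$. Since $[u']$ is finite and $2\sqrt\kappa\,y=u+|u|$, another application of Lemma 8 gives $[y']^2=O(d\,f\,L^{-\sigma})$.

Finally, by item I of Lemma 7, non-overlapping intervals of length $h$ in $X$ satisfy
$$\sum_IJ(I)\le\frac\kappa2\,h^\sigma\,[y']^2=O\big(d\,f\,(h/L)^\sigma\big).\qquad∎$$
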